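# The Exact Optimal Rate of Projected First-Order Algorithms With Delayed Gradients and Delayed Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best linear convergence rate attainable on strongly convex constrained or composite problems when both gradients and projections are returned with delay. The rate is the root of an explicit scalar equation. A time-invariant algorithm in Lur'e form attains it, and no deterministic algorithm improves on it in high dimension, even when the constraint set is a subspace. With gradient delay $r$ and projection delay $s$, alternating the two operations costs $r+s$ time steps per iteration. On ill-conditioned problems, the optimal algorithm lowers the effective cost to $\sqrt{r^2+s^2/3}$ if $s\le 3r$, and to $(r+s)/2$ otherwise. We also prove that this gain requires gradients at infeasible points.

## I. Introduction

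The fastest linear rate of first-order algorithms is well understood when feedback is immediate. Integral quadratic constraints (IQCs) [1] led to the triple momentum method [2], whose rate is $1-1/\sqrt\kappa$ for condition number $\kappa$. Drori and Taylor [3] proved a matching lower bound, and Upadhyaya et al. [4] attained the same rate with a projection or proximal step. For delayed gradients, the optimal order of complexity is known [5], and fast algorithms have been obtained both by numerical synthesis [6] and analytically [7]. Optimal orders are also known for delayed variational inequalities [8]. Li et al. [9], building on [10], proposed a way to add projections to algorithms with delayed gradients while keeping their rate bounds.

However, the delay models in these works do not charge for projections. A projection can take as long as a gradient, and it may be computed on another device. One can then overlap the two computations, at the price of feeding each with outdated information. Miller et al. [11] consider such parallel and networked composite algorithms and synthesize them by local or alternating searches, which do not certify global optimality. To our knowledge, the best possible rate has not been determined for any positive projection delay. This includes the simplest case, in which one gradient and one projection are computed simultaneously at each step.

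This paper determines that rate for all delays. The contributions are as follows.

1. We give an explicit equation for the optimal rate and an algorithm that attains it (Theorem 1(a)). The smooth part of the objective may consist of several terms, each with its own delay.
2. We prove a matching lower bound for all deterministic algorithms, with no assumption on linearity, memory or spans (Theorem 1(b)). For simultaneous gradient and projection steps, the optimal rate is
$$\left(\frac{\sqrt{3\kappa+1}-2}{\sqrt{3\kappa+1}+1}\right)^{1/2}.$$
If the projection delay is at least three times the gradient delay, the rate per round trip is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This is the classical optimal rate for quadratics, here attained on the whole function class.
3. We find the optimal rate of algorithms that evaluate gradients only at feasible points, such as those of [9], [10]. It is strictly worse whenever the projection is delayed (Theorem 2).

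Several tools are borrowed. The algorithm uses the weighted off-by-one IQC [1], the scattering transformation for delayed channels [12], [13], and the Peaceman–Rachford step with its usual optimal stepsize [14]. The lower bound uses a max-type function in the spirit of [3], the splitting of a chain between oracles [15], and a resisting oracle [16]. The new ingredients are a sharp sector bound for a delayed gradient channel (Lemmas 2 and 3) and a hard instance on two coupled chains that matches it (Lemma 4).

Section II describes the model. Section III states the optimal rate and analyzes the gradient channels. Section IV presents the projected algorithm and the lower bounds. Section V gives examples, and Section VI concludes.

## II. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $t_+=\max\{t,0\}$.

### A. Convex analysis

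For $0\le m<L$, let $S(m,L)$ be the class of functions $f$ such that $f-\frac m2\|\cdot\|^2$ is convex with an $(L-m)$-Lipschitz gradient. We consider
$$\underset{y\in\mathbb R^d}{\text{minimize}}\quad F(y)=f(y)+g(y),\qquad f=\sum_{i=1}^n f_i, \tag{1}$$
where $f_i\in S(m_i,L_i)$, $m:=\sum_i m_i>0$, and $g$ is closed, proper and convex. The unique minimizer is denoted by $y_*$. Put
$$\ell_i=L_i-m_i,\qquad h_i=\ell_i^{-1}\Big(f_i-\frac{m_i}2\|\cdot\|^2\Big)\in S(0,1).$$

The map $\operatorname{prox}_{\gamma g}(v)=\operatorname{argmin}_x\{\gamma g(x)+\frac12\|x-v\|^2\}$ is nonexpansive, and so are $I-\operatorname{prox}_{\gamma g}$ and $2\operatorname{prox}_{\gamma g}-I$ [17]. If $g$ is the indicator of a closed convex set $\Omega$, then $\operatorname{prox}_{\gamma g}$ is the projection $\Pi_\Omega$.

We use the weighted off-by-one IQC of [1] in the following form.

**Lemma 1.** *Let $h\in S(0,1)$. For a point $y$, set $\tilde q=\nabla h(y)-\nabla h(y_*)$, $\tilde p=y-y_*-\tilde q$, and*
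$$\varphi(y)=h(y)-h(y_*)-\langle\nabla h(y_*),y-y_*\rangle-\tfrac12\|\tilde q\|^2 .$$
*Define $\tilde q',\tilde p'$ likewise for a point $y'$. Then $0\le\varphi(y)\le\frac12\|y-y_*\|^2$, and*
$$\varphi(y)-\theta\varphi(y')\le\langle\tilde q,\tilde p-\theta\tilde p'\rangle\quad\text{for all }\theta\in[0,1]. \tag{2}$$

*Proof.* By [18, Theorem 2.1.5],
$$h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\tfrac12\|\nabla h(y')-\nabla h(y)\|^2 .$$
This rearranges to (2) with $\theta=1$. Taking $y'=y_*$ gives the case $\theta=0$, and convex combinations give the rest. Taking $y=y_*$ gives $\varphi\ge0$. The upper bound on $\varphi$ follows from smoothness. ∎

### B. Delayed feedback

Fix integers $r_1,\dots,r_n\ge1$ and $s\ge0$, and let $R=\max\{r_1,\dots,r_n,s\}$. An algorithm knows these delays, the constants $m_i,L_i$, and a starting point $y^0$. At each time $k=0,1,\dots$ it may issue finitely many queries of two kinds.

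- A gradient query $(i,y)$ returns $f_i(y)$ and $\nabla f_i(y)$ at time $k+r_i$.
- A proximal query $(\gamma,v)$ returns $x=\operatorname{prox}_{\gamma g}(v)$ and $g(x)$ at time $k+s$.

New queries may be issued while earlier ones are pending. The queries at time $k$ and the output $\hat y_k$ are arbitrary deterministic functions of the answers received so far. The setting of [9] corresponds to $n=1$ and $s=0$, with $r_1$ the relative degree.

## III. Optimal Rate and Channel Structure

### A. The rate equation

For $a\in(0,1)$ and $b\in(0,1]$, define
$$\delta=(2-a^2)b-a,\qquad \Phi(a,b)=\frac1{4ab}\left[(1-ab)^2+\frac{\delta_+^2}{4-a^2}\right], \tag{3}$$
and consider the equation
$$\sum_{i=1}^n\ell_i\,\Phi(\rho^{r_i},\rho^s)=m. \tag{4}$$
Its left-hand side is continuous, tends to $\infty$ as $\rho\to0$, and tends to $0$ as $\rho\to1$. Hence it has a root in $(0,1)$.

**Theorem 1.** *Let $\rho\in(0,1)$ solve (4).*

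*(a) Algorithm (6), (7), (12), (13) below issues at most one query per oracle at each time. On every instance of (1), it satisfies*
$$\|\hat y_k-y_*\|\le C\rho^k\|y^0-y_*\|\qquad(k\ge0),$$
$$F(\hat y_k)-F(y_*)\le C\rho^{2k}\|y^0-y_*\|^2\qquad(k\ge R+s),$$
*where $C$ depends only on the $m_i$, the $L_i$ and the delays.*

*(b) Fix $K,M\in\mathbb N$ and let $d$ be sufficiently large. For every algorithm that issues at most $M$ queries at each time, there is an instance of (1), with $g$ the indicator of an affine subspace through $y^0$, such that*
$$\|\hat y_K-y_*\|\ge\tfrac12\rho^{K+R}\|y^0-y_*\|>0 .$$

The proof is given in Section IV. Both parts hold for any root of (4), so the root is unique, and it is the optimal dimension-independent rate. It remains so for time-stamped answers whose delays vary within the bounds $r_i$ and $s$, because early answers can be buffered.

**Corollary 1.** *Let $n=1$, $r=r_1$ and $\kappa=L_1/m$. Then*
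$$\begin{aligned}
\rho^{r}&=1-1/\sqrt\kappa &&\text{if } s=0,\\
\rho^{r+s}&=\frac{\sqrt{3\kappa+1}-2}{\sqrt{3\kappa+1}+1} &&\text{if } s=r,\\
\rho^{r+s}&=\frac{\sqrt\kappa-1}{\sqrt\kappa+1} &&\text{if } s\ge3r .
\end{aligned}$$
*For fixed delays and $\kappa\to\infty$, we have $-\log\rho\sim1/(T\sqrt\kappa)$, where*
$$T=\begin{cases}\sqrt{r^2+s^2/3}, & s\le3r,\\ (r+s)/2, & s\ge3r.\end{cases}$$

*Proof.* With $a=\rho^r$ and $b=\rho^s$, equation (4) reads $(\kappa-1)\Phi(a,b)=1$. The first two formulas follow from
$$\Phi(a,1)=\frac{(1-a)^2}{a(2-a)},\qquad \Phi(a,a)=\frac{(1-a^2)^2}{a^2(4-a^2)} .$$
If $s\ge3r$, then $\delta\le(2-a^2)a^3-a=-a(1-a^2)^2\le0$. Equation (4) then becomes $\kappa(1-ab)^2=(1+ab)^2$, which gives the third formula.

Finally, write $\rho=e^{-\varepsilon}$, so that $\varepsilon\to0$ as $\kappa\to\infty$. Then $\delta=(3r-s)\varepsilon+O(\varepsilon^2)$, and
$$\varepsilon^{-2}\Phi(a,b)\to\tfrac14(r+s)^2+\tfrac1{12}(3r-s)_+^2=T^2 .\qquad∎$$

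The first formula recovers the rate of [2]–[4]. The expression for $T$ shows that a short projection delay has no first-order cost. It also shows that the threshold $3$ in the third formula cannot be lowered, since $T>(r+s)/2$ for $s<3r$.

### B. Structure of the gradient channels

From now on, $\rho$ solves (4), and
$$a_i=\rho^{r_i},\qquad b=\rho^s,\qquad \theta_i=\min\Big\{a_i^2,\ \frac{2a_ib}{1+a_ib}\Big\}. \tag{5}$$

We place each delayed gradient inside a linear filter driven by a common signal $z_k$. The filter outputs an immediate estimate $\sigma_{i,k}$ of $\nabla h_i(z_k)$ and chooses the next query point $y_{i,k}$:
$$\sigma_{i,k}=\frac{(1-\theta_i)z_k-w_{i,k-r_i}}{2-\theta_i}, \tag{6a}$$
$$v_{i,k}=(1-\theta_i)z_k+\theta_i\sigma_{i,k}, \tag{6b}$$
$$y_{i,k}=v_{i,k}+\theta_i\,p_{i,k-r_i}, \tag{6c}$$
$$q_{i,k}=\nabla h_i(y_{i,k}),\qquad p_{i,k}=y_{i,k}-q_{i,k},\qquad w_{i,k}=v_{i,k}-2q_{i,k}. \tag{6d}$$
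The quantities in (6d) are first needed at time $k+r_i$, when they become available. In the language of scattering, $v_{i,k}$ is the outgoing wave and $w_{i,k}$ is the returning wave.

The resulting estimate of $\nabla f(z_k)$ is
$$u_k=mz_k+\sum_{i=1}^n\ell_i\sigma_{i,k}=Dz_k-\zeta_k, \tag{7}$$
where
$$D=m+\sum_{i=1}^n\ell_i\frac{1-\theta_i}{2-\theta_i},\qquad \zeta_k=\sum_{i=1}^n\frac{\ell_i\,w_{i,k-r_i}}{2-\theta_i}.$$

For every $y\in\mathbb R^d$, equations (6) and (7) have the constant solution
$$\begin{gathered}
z=y_i=y,\qquad \sigma_i=q_i=\nabla h_i(y),\qquad p_i=y-q_i,\qquad u=\nabla f(y),\\
v_i=(1-\theta_i)y+\theta_iq_i,\qquad w_i=v_i-2q_i .
\end{gathered} \tag{8}$$
A tilde denotes the deviation of a signal from its constant value for $y=y_*$.

### C. IQC analysis

Define
$$\lambda_i^-=\frac{(1-a_i)(1-\theta_i)}{2a_i+(1-a_i)\theta_i},\qquad \lambda_i^+=\frac{(1+a_i)(1-\theta_i)}{2a_i-(1+a_i)\theta_i}. \tag{9}$$
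Both are positive because $\theta_i\le a_i^2$. Set
$$\hat m=m-\sum_i\ell_i\lambda_i^-,\qquad \hat L=m+\sum_i\ell_i\lambda_i^+,\qquad c_i=\frac{\ell_i}{4a_i(1-\theta_i)} .$$
With $\varphi_i$ the function of Lemma 1 for $h_i$, let
$$E_{i,k}=\|\tilde w_{i,k}\|^2+4\varphi_i(y_{i,k})\ge0 .$$
The next lemma shows that, at rate $\rho$, the map $z\mapsto u$ obeys the sector bound $[\hat m,\hat L]$ up to stored energy.

**Lemma 2.** *Along (6) and (7),*
$$\sum_{i=1}^nc_i\big(E_{i,k}-a_i^2E_{i,k-r_i}\big)\le\frac{S_k}{\hat L-\hat m},\qquad S_k:=\langle\tilde u_k-\hat m\tilde z_k,\ \hat L\tilde z_k-\tilde u_k\rangle . \tag{10}$$

*Proof.* Fix $i$ and drop this index. By (6c), $\tilde v_k-\tilde q_k=\tilde p_k-\theta\tilde p_{k-r}$. Lemma 1 and $\theta\le a^2$ give
$$\|\tilde v_k\|^2-\|\tilde w_k\|^2=4\langle\tilde q_k,\tilde v_k-\tilde q_k\rangle\ge4\varphi(y_k)-4a^2\varphi(y_{k-r}).$$
Therefore
$$E_k-a^2E_{k-r}\le\|\tilde v_k\|^2-a^2\|\tilde w_{k-r}\|^2 . \tag{11}$$

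Let $A^-$ and $A^+$ be the denominators of $\lambda^-$ and $\lambda^+$ in (9). By (6a) and (6b),
$$\tilde v_k-a\tilde w_{k-r}=A^-(\tilde\sigma_k+\lambda^-\tilde z_k),\qquad \tilde v_k+a\tilde w_{k-r}=A^+(\lambda^+\tilde z_k-\tilde\sigma_k).$$
The right-hand side of (11) is the inner product of these two vectors. Moreover, $A^-A^+(\lambda^-+\lambda^+)=4a(1-\theta)$.

Restore the index, and put $\tau_i=\ell_i(\tilde\sigma_{i,k}+\lambda_i^-\tilde z_k)$ and $\Delta_i=\ell_i(\lambda_i^-+\lambda_i^+)$. Then (11) becomes
$$c_i\big(E_{i,k}-a_i^2E_{i,k-r_i}\big)\le\langle\tau_i,\tilde z_k\rangle-\|\tau_i\|^2/\Delta_i .$$
We have $\sum_i\tau_i=\tilde u_k-\hat m\tilde z_k$ and $\sum_i\Delta_i=\hat L-\hat m$. Summing over $i$ and using the Cauchy–Schwarz inequality $\sum_i\|\tau_i\|^2/\Delta_i\ge\|\sum_i\tau_i\|^2/\sum_i\Delta_i$ yields (10). ∎

The rate equation ties the width of this sector to the projection delay.

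**Lemma 3.** $(1+b)^2\hat m=(1-b)^2\hat L$.

*Proof.* By (4), it suffices to show for each channel that
$$a\big[(1+b)^2\lambda^-+(1-b)^2\lambda^+\big]=4ab\,\Phi(a,b).$$
Write $Y=1-ab$, so that $\delta=2(b-a)+aY$. Note that $\theta=a^2$ exactly when $\delta\ge0$.

If $\delta\ge0$, then $\lambda^\pm=(1\pm a)^2/(a(2\pm a))$. Since $2(1\pm a)(1\mp b)=(2\pm a)Y\mp\delta$, the left-hand side equals
$$\frac{((2-a)Y+\delta)^2}{4(2-a)}+\frac{((2+a)Y-\delta)^2}{4(2+a)}=Y^2+\frac{\delta^2}{4-a^2}.$$

If $\delta<0$, then $b<1$, $\theta=2ab/(1+ab)$, and $\lambda^\pm=(1\pm a)Y/(2a(1\mp b))$. The left-hand side equals
$$\tfrac12Y\big[(1-a)(1+b)+(1+a)(1-b)\big]=Y^2 .$$
Both values agree with (3). ∎

## IV. Projected Algorithm and Analysis

### A. The algorithm and its convergence

It remains to choose $z_k$. If $s\ge1$, then $\hat m>0$ by Lemma 3. We set $\gamma=(\hat m\hat L)^{-1/2}$ and close the loop with a delayed Peaceman–Rachford step:
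$$\begin{aligned}
z_k&=\frac{w_{0,k-s}+\gamma\zeta_k}{1+\gamma D}, & v_{0,k}&=z_k-\gamma u_k,\\
x_k&=\operatorname{prox}_{\gamma g}(v_{0,k}), & w_{0,k}&=2x_k-v_{0,k}.
\end{aligned} \tag{12}$$
By (7), the first equation says that $z_k+\gamma u_k=w_{0,k-s}$. In this case we extend (8) by $v_0=y-\gamma\nabla f(y)$ and $w_0=y+\gamma\nabla f(y)$.

If $s=0$, we use instead
$$z_k=x_k=\operatorname{prox}_{g/D}(\zeta_k/D), \tag{13}$$
which says that $-u_k\in\partial g(z_k)$. Since $-\nabla f(y_*)\in\partial g(y_*)$, the constant values for $y=y_*$, together with $x=y_*$, solve (12) or (13), respectively.

At time $0$, the algorithm queries all gradients at $y^0$. At time $R$, it gives all signals with index $k<R$ their constant values for $y=y^0$, and it runs the recursion for $k\ge R$. It outputs $\hat y_k=x_{k-s}$ for $k\ge R+s$, and $y^0$ before that.

*Proof of Theorem 1(a).* Suppose first that $s\ge1$. Put $r_0=s$ and $E_{0,k}=\|\tilde w_{0,k}\|^2$. Lemma 3 gives
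$$\gamma\hat m=\frac{1-b}{1+b},\qquad \gamma\hat L=\frac{1+b}{1-b}.$$
Since $2\operatorname{prox}_{\gamma g}-I$ is nonexpansive,
$$\begin{aligned}
E_{0,k}-b^2E_{0,k-s}&\le\|\tilde z_k-\gamma\tilde u_k\|^2-b^2\|\tilde z_k+\gamma\tilde u_k\|^2\\
&=\big\langle(1-b)\tilde z_k-(1+b)\gamma\tilde u_k,\ (1+b)\tilde z_k-(1-b)\gamma\tilde u_k\big\rangle\\
&=-(1-b^2)\gamma^2S_k .
\end{aligned}$$
Multiply by $c_0=[(1-b^2)\gamma^2(\hat L-\hat m)]^{-1}$ and add (10) to obtain
$$\sum_{i=0}^nc_i\big(E_{i,k}-\rho^{2r_i}E_{i,k-r_i}\big)\le0,\qquad k\ge R. \tag{14}$$

If $s=0$, then $\hat m=0$, and monotonicity of $\partial g$ gives $\langle\tilde u_k,\tilde z_k\rangle\le0$. Hence $S_k\le0$, and (14) holds without the term $i=0$. In this case we also omit that term below.

Define the Lyapunov function
$$V_k=\sum_{i=0}^nc_i\sum_{j=0}^{r_i-1}\rho^{2j}E_{i,k-j}.$$
The left-hand side of (14) equals $V_k-\rho^2V_{k-1}$, so $V_k\le\rho^2V_{k-1}$ for $k\ge R$. The values (8) are Lipschitz in $y$. Together with Lemma 1, this gives $V_{R-1}\le C\|y^0-y_*\|^2$. Here and below, $C$ denotes constants that depend only on the $m_i$, the $L_i$ and the delays.

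The deviation of the proximal input at time $k$ is a fixed linear combination of the vectors $\tilde w_{i,k-r_i}$. Each of them appears in $V_{k-1}$ with a positive weight. Let $\eta_k\in\partial g(x_k)$ be the subgradient produced by the proximal step. Nonexpansiveness of $\operatorname{prox}$ and $I-\operatorname{prox}$ gives
$$\|x_k-y_*\|+\|\eta_k+\nabla f(y_*)\|\le C\sqrt{V_{k-1}}\le C\rho^k\|y^0-y_*\| .$$
This proves the distance bound. The bound on $F$ follows from
$$F(x_k)-F(y_*)\le\langle\nabla f(x_k)+\eta_k,\ x_k-y_*\rangle$$
and the Lipschitz continuity of $\nabla f$. ∎

### B. Optimality among all algorithms

We construct a problem whose solution decays like $\rho^j$ along a sequence of two-dimensional blocks. Each oracle can advance along this sequence by at most its own delay.

Let $\mathcal H$ be a Hilbert space with orthonormal basis $e_j,e_j'$, $j\ge0$. We call the span of $e_j$ and $e_j'$ *block $j$*, and write $\mathcal H_J$ for the span of the blocks $j<J$. Define
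$$\bar y=\sum_{j\ge0}\rho^j(be_j+e_j'),\qquad \nu_j=e_j-e_{j+s}',\qquad \Omega=\{y:\langle\nu_j,y\rangle=0\text{ for all }j\}.$$
Then $\bar y\in\Omega$, because $b=\rho^s$. The $\nu_j$ are pairwise orthogonal, so $\Pi_\Omega y=y-\frac12\sum_j\langle\nu_j,y\rangle\nu_j$. Consequently,
$$\Pi_\Omega\mathcal H_J\subseteq\mathcal H_{J+s},\qquad \operatorname{dist}(\bar y,\mathcal H_J)=\rho^J\|\bar y\| . \tag{15}$$

**Lemma 4.** *Let $r\ge1$ and $a=\rho^r$. There is a convex function $h$ on $\mathcal H$ with a $1$-Lipschitz gradient such that:*

*(i) $\nabla h(\mathcal H_J)\subseteq\mathcal H_{J+r}$ for all $J\ge0$;*

*(ii) for $j\ge r$, block $j$ of $\nabla h(\bar y)$ has coordinates $\rho^j(\omega,\omega')$, where $\omega,\omega'$ do not depend on $j$ and $\omega+b\omega'=-2b\,\Phi(a,b)$.*

*Proof.* Put
$$\alpha=\frac{\delta_+}{4-a^2}\ge0,\qquad \beta=\frac{1-ab+a\alpha}2>0 .$$
Then $2\beta-a\alpha=1-ab$, and $2\alpha-a\beta=b-a$ whenever $\alpha>0$. It follows that
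$$2(\alpha^2-a\alpha\beta+\beta^2)=\alpha(b-a)+\beta(1-ab)=\frac{\alpha\delta+(1-ab)^2}2=2ab\,\Phi(a,b). \tag{16}$$

Let
$$\chi_j=\rho^j\big(\alpha e_j+\beta e_j'-\beta e_{j+r}-\alpha e_{j+r}'\big),\qquad j\ge0 .$$
These vectors satisfy
$$\begin{gathered}
\|\chi_j\|^2=2\rho^{2j}(\alpha^2+\beta^2),\qquad \langle\chi_j,\chi_{j+r}\rangle=-2\rho^{2j}a\alpha\beta,\\
\langle\chi_j,\bar y\rangle=\rho^{2j}\big(\alpha(b-a)+\beta(1-ab)\big),
\end{gathered} \tag{17}$$
and distinct $\chi_j$ are orthogonal unless their indices differ by $r$. Set $\pi_j=-\langle\chi_{j-r},\chi_j\rangle\ge0$ for $j\ge r$, and $\pi_j=0$ for $j<r$. For a sequence $t=(t_j)_{j\ge0}$ with entries in $[0,1]$, let $Q(t)=\sum_jt_j\chi_j$, and define
$$h(y)=\max_t\Psi(t,y),\qquad \Psi(t,y)=\langle Q(t),y\rangle-\tfrac12\|Q(t)\|^2-\sum_j\pi_jt_j .$$

The set of such sequences is compact in the product topology, and both series converge uniformly on it. Hence $\psi(q)=\min\{\sum_j\pi_jt_j:Q(t)=q\}$, with value $+\infty$ if no such $t$ exists, is closed, proper and convex. The function $h$ is the conjugate of $\psi+\frac12\|\cdot\|^2$. It is therefore convex with a $1$-Lipschitz gradient, and $\nabla h(y)=Q(t)$ for every maximizer $t$ [17].

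To prove (i), let $y\in\mathcal H_J$ and split $t=t'+t''$ into its parts with indices $j<J$ and $j\ge J$. Then $Q(t'')\perp y$, and
$$-\langle Q(t'),Q(t'')\rangle=\sum_{\max\{J,r\}\le j<J+r}\pi_jt_{j-r}t_j\le\sum_{j\ge J}\pi_jt_j .$$
Thus $\Psi(t,y)\le\Psi(t',y)$. Some maximizer is therefore supported on $j<J$, which gives (i).

To prove (ii), take $y=\bar y$ and $t\equiv1$. By the choice of $\pi_j$, and by (16) and (17),
$$\frac{\partial\Psi}{\partial t_j}=\langle\chi_j,\bar y\rangle-\|\chi_j\|^2-\langle\chi_j,\chi_{j+r}\rangle=0\quad\text{for all }j .$$
Since $\Psi$ is concave and continuous in $t$, this point is a maximizer, and $\nabla h(\bar y)=\sum_j\chi_j$. For $j\ge r$, its block $j$ is $\rho^j(\alpha-\beta/a,\ \beta-\alpha/a)$. By (16),
$$\omega+b\omega'=-\frac{\alpha(b-a)+\beta(1-ab)}a=-2b\,\Phi(a,b).\qquad∎$$

*Proof of Theorem 1(b).* By translation, we may assume $y^0=0$.

*Step 1: a problem with solution $\bar y$.* Let $h_i$ be the function of Lemma 4 for $r=r_i$, and put $G=m\bar y+\sum_i\ell_i\nabla h_i(\bar y)$. For $j\ge R$, block $j$ of $G$ is $\rho^j$ times a fixed vector of $\mathbb R^2$. By (4), the inner product of that vector with $(1,b)$ is
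$$2bm-2b\sum_i\ell_i\Phi(a_i,b)=0 .$$
The vector therefore equals $\mu(1,-1/b)$ for some $\mu\in\mathbb R$. For $j\ge s$, block $j$ of $\sum_l\rho^l\nu_l$ is $\rho^j(1,-1/b)$. Hence
$$\xi:=G-\mu\sum_{l\ge0}\rho^l\nu_l\in\mathcal H_R .$$
Let $f_i=\frac{m_i}2\|\cdot\|^2+\ell_ih_i$, and subtract $\langle\xi,\cdot\rangle$ from $f_1$. Then $\nabla f(\bar y)=\mu\sum_l\rho^l\nu_l\in\Omega^\perp$, so $\bar y$ minimizes $f$ over $\Omega$.

*Step 2: truncation.* For $N>K+R$, restrict the $f_i$ to $\mathcal H_N$ and replace $\Omega$ by
$$\Omega^N=\{y\in\mathcal H_N:\langle\nu_j,y\rangle=0\text{ for }j<N-s\}.$$
Lemma 4(i) and the inclusion in (15) remain valid for the restricted problem. Let $\bar y^N$ be its solution, and let $P_N$ be the orthogonal projection onto $\mathcal H_N$. The point $P_N\bar y$ lies in $\Omega^N$ and minimizes $f-\langle\varepsilon_N,\cdot\rangle$ there, where
$$\varepsilon_N=P_N\nabla f(P_N\bar y)-\mu\sum_{l<N-s}\rho^l\nu_l .$$
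We have $\varepsilon_N\to0$ as $N\to\infty$, and strong convexity gives $\|\bar y^N-P_N\bar y\|\le\|\varepsilon_N\|/m$. Thus $\bar y^N\to\bar y$. By (15), we can fix $N$ such that
$$\operatorname{dist}(\bar y^N,\mathcal H_{K+R})\ge\tfrac12\rho^{K+R}\|\bar y^N\|>0 . \tag{18}$$

*Step 3: a resisting oracle.* Let $d\ge2N+M(K+1)+1$. Given a linear isometry $U:\mathcal H_N\to\mathbb R^d$, define
$$f_i^U(y)=\tfrac{m_i}2\|y\|^2+\ell_ih_i(U^\top y),\qquad \Omega^U=\{y:U^\top y\in\Omega^N\},$$
and subtract $\langle U\xi,y\rangle$ from $f_1^U$. This is an instance of (1) with solution $y_*=U\bar y^N$. Its projection is
$$\Pi_{\Omega^U}y=y+U\big(\Pi_{\Omega^N}U^\top y-U^\top y\big).$$

We choose $U$ while the algorithm runs. Fix it arbitrarily on $\mathcal H_R$. At the start of each time $k=1,\dots,K$, choose the two columns of block $k+R-1$ orthogonal to all earlier columns and all earlier query points. After time $K$, choose the remaining columns orthogonal to all earlier columns, all query points, and $\hat y_K$. The bound on $d$ leaves room for these choices.

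At time $k$, the map $U$ is fixed on $\mathcal H_{k+R}$. Any point $y$ queried at that time satisfies $U^\top y\in\mathcal H_{k+R}$, and this vector is already determined. By Lemma 4(i), the answer of oracle $i$ involves only the columns for $\mathcal H_{k+r_i+R}$. These are fixed by the time $k+r_i$ at which the answer is due. By (15), the same holds for projections, with $s$ in place of $r_i$. The simulated run is therefore the true run on the final instance.

Finally, $U^\top\hat y_K\in\mathcal H_{K+R}$, so (18) gives
$$\|\hat y_K-y_*\|\ge\|U^\top\hat y_K-\bar y^N\|\ge\tfrac12\rho^{K+R}\|y_*\|>0 .\qquad∎$$

### C. Algorithms with feasible gradient queries

Let $n=1$ and $r=r_1$, and let $g$ range over the indicators of closed convex sets $\Omega$ containing $y^0$. Call an algorithm *feasible* if, on every such instance, all its gradient queries lie in $\Omega$. The algorithms of [9], [10] evaluate gradients at projected points, so they are feasible when initialized in $\Omega$.

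**Theorem 2.** *Let $s\ge1$. The optimal rate of feasible algorithms is*
$$\rho_{\rm f}=(1-1/\sqrt\kappa)^{1/(r+s)} .$$
*That is, some feasible algorithm converges at rate $\rho_{\rm f}$, and Theorem 1(b) holds for feasible algorithms with $\rho_{\rm f}$ and $r+s$ in place of $\rho$ and $R$. Moreover, $\rho<\rho_{\rm f}$.*

*Proof.* *Attainment.* Put $\epsilon=1/\sqrt\kappa$. After the gradient is eliminated from its last update, the proximal triple momentum method [4, Algorithm 2] reads
$$\begin{aligned}
y^j&=\big(2\epsilon z^j+(1-\epsilon)x^j\big)/(1+\epsilon),\\
z^{j+1}&=\Pi_\Omega\big((1-\epsilon)z^j+\epsilon y^j-\nabla f(y^j)/(\epsilon L_1)\big),\\
x^{j+1}&=(1-\epsilon)^2x^j+\epsilon(1-\epsilon)z^j+\epsilon z^{j+1},
\end{aligned}$$
with $x^0=z^0=y^0$. The first and third updates are convex combinations, so the method is feasible. By [4, Theorem 2.4], $\|z^j-y_*\|=O((1-\epsilon)^j)$. Each iteration takes $r+s$ time steps, which gives the rate $\rho_{\rm f}$.

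*Lower bound.* Run a feasible algorithm on any instance. Let $\Omega_k\subseteq\Omega$ be the convex hull of $y^0$ and the projections received up to time $k$. Each received projection is also the projection of its query onto $\Omega_k$. Replacing $\Omega$ by $\Omega_k$ thus changes no answer received up to time $k$. By feasibility, every gradient query at time $k$ lies in $\Omega_k$.

Now take $y^0=0$ and use the instance of Section IV-B built for gradient delay $r+s$ and projection delay $0$. For this instance, $R=r+s$, the root of (4) is $\rho_{\rm f}$, and the projection preserves each $\mathcal H_J$. Run Step 3 with the true delays $r$ and $s$. The hull property applies at every stage, since the partially chosen $U$ can always be completed to an instance consistent with the run so far.

A gradient query $y$ at time $k\ge s$ then satisfies $U^\top y\in\mathcal H_{k-s+R}$, and a gradient query at time $k<s$ equals $0$. In both cases, Lemma 4(i) shows that the answer involves only the columns for $\mathcal H_{k+r+R}$. These are fixed by the time the answer is due. The rest of Step 3 is unchanged.

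*Strict inequality.* For $a,b\in(0,1)$,
$$\delta=(2+a)(1-ab)-2(1+a)(1-b)<b(2+a)(1-ab).$$
Also $b(2+a)\le2+ab$ and $b(2-ab)\le2-a$. Hence
$$\frac{\delta_+^2}{4-a^2}<(1-ab)^2\,\frac{b^2(2+a)}{2-a}\le(1-ab)^2\,\frac{2+ab}{2-ab},$$
which gives $\Phi(a,b)<\Phi(ab,1)$. The left-hand side of (4) is therefore less than $m$ at $\rho_{\rm f}$. Since it tends to $\infty$ at $0$, its unique root satisfies $\rho<\rho_{\rm f}$. ∎

By Corollary 1, feasibility increases the time to reach high accuracy by the factor $(r+s)/T$ as $\kappa\to\infty$. This factor is $\sqrt3$ for $s=r$ and $2$ for $s\ge3r$.

## V. Numerical Example

### A. Simultaneous gradient and projection

Let $n=1$, $m=1$, $L_1=5$ and $r=s=1$. Then $\rho^2=\theta_1=0.4$, $\gamma=0.6$ and $D=2.5$. After $z_k$ is eliminated, the algorithm becomes
$$\begin{aligned}
v_{0,k}&=-0.2\,w_{0,k-1}+1.2\,w_{1,k-1}, & w_{0,k}&=2\Pi_\Omega(v_{0,k})-v_{0,k},\\
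v_{1,k}&=0.3\,w_{0,k-1}+0.2\,w_{1,k-1}, & w_{1,k}&=v_{1,k}-2q_k,\\
y_k&=v_{1,k}+0.4\,(y_{k-1}-q_{k-1}), & q_k&=\tfrac14\big(\nabla f(y_k)-y_k\big).
\end{aligned}$$
The gradient and the projection at step $k$ do not depend on each other. The contraction can be checked directly from the identity
$$\|v_{0,k}\|^2+4\|v_{1,k}\|^2=0.4\,\big(\|w_{0,k-1}\|^2+4\|w_{1,k-1}\|^2\big).$$
The optimal rate is $\rho\approx0.632$, while feasible algorithms are limited to $\rho_{\rm f}\approx0.743$.

### B. Gradient feedback with one extra step of delay

The example in [9] has $m=1$, $L_1=10$ and $r=2$. Equation (4) and Theorem 2 give the following rates.

| Projection delay $s$ | 0 | 1 | 2 | 6 |
|---|---|---|---|---|
| Optimal rate $\rho$ | 0.827 | 0.837 | 0.859 | 0.921 |
| Optimal feasible rate | 0.827 | 0.881 | 0.909 | 0.954 |

The value $0.827$ obtained numerically in [9] agrees with $(1-1/\sqrt{10})^{1/2}$. By Theorem 1(b), no other multiplier or algorithm structure can improve on it.

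## VI. Conclusion

Equation (4) gives the exact optimal linear rate for constrained and composite optimization with delayed gradients and delayed projections. A Lur'e system with explicit coefficients attains this rate. For a single smooth term and a delayed projection, every algorithm that attains it must be allowed to evaluate gradients outside the constraint set.

The lower bounds concern deterministic algorithms in high dimension, and they match the upper bounds up to factors independent of the horizon. Open questions include the exact finite-horizon constants, the effect of randomization, and the optimal rate when each oracle accepts only a limited number of pending queries.
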